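# The Best Long-Only Minimum Variance Portfolio from a Fixed Number of Observations in a Gaussian Factor Model

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An investor who cannot sell short and wants the least risky portfolio of $p$ assets solves

$$\begin{aligned}&\min_{x\in\mathbf R^p}\ \langle x,\Sigma x\rangle\\ &\langle x,\mathrm e\rangle=1\\ &x\ge0,\end{aligned}\tag{1}$$

where $\mathrm e=(1,\dots,1)$. For a single-index covariance $\Sigma=\sigma^2\beta\beta^\top+\Delta$ the solution is

$$x\propto\Delta^{-1}(\mathrm e-\theta\beta)_+ .\tag{2}$$

This formula goes back to Clarke et al. (2011). The note *Analytic Solutions to the Markowitz Problem* (2021) computes $\theta$ by a fixed point iteration.

In practice $\beta$ and $\Delta$ are estimated from $n\ll p$ observations, and (2) then selects assets whose betas were underestimated. Its true variance can stay bounded away from zero when the value of (1) is of order $1/p$ (Section 6).

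We determine how well any method can do. The setting is a $k$-factor model with bounded loadings and independent, centred Gaussian specific returns. The specific variances are unknown, may differ across assets, and are bounded above and below. The sample size $n\ge k+2$ is fixed and $p\to\infty$. Optimality refers to the worst case among markets with a given nondegenerate limiting distribution of loadings and variances.

- The least attainable variance converges to the squared distance from the origin to an explicit convex set $K$. This can be positive even when the value of (1) tends to zero.
- Variance of order $1/p$ is attainable exactly when $0$ is interior to $K$. In that case we find the sharp constant.
- A single rule attains both limits, given the factor returns and the factor covariance. Given neither, it still attains the order $1/p$ whenever any rule does.

The closest earlier work corrects sample eigenvectors by linear shrinkage in the same regime: Goldberg et al. (2022), Goldberg and Kercheval (2023), Gurdogan and Shkolnik (2024), and Goldberg et al. (2025). To my knowledge, its portfolio guarantees require short sales and do not identify the best variance over all estimators. For (1), Gunther et al. (2026) and Kercheval and Sowunmi (2026) analyze known loadings, and the former apply James–Stein estimates to data. Section 6 shows that James–Stein shrinkage can fail for (1).

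Several tools are borrowed. The unbiased estimates rest on Stein (1981) and are instances of the $u,v$ method of Robbins (1988), whose efficiency for a fixed sum was studied by Zhang (2005). Gupta and Rusmevichientong (2021) use Stein corrections to choose among policies in large linear programs. The lower bound adapts the van Trees argument (Gill and Levit, 1995).

## 2. A statistical formulation

Asset $i$ has an unknown, nonrandom *type* $\xi_i=(\beta_i,\delta_i)\in\mathbf R^k\times(0,\infty)$. A *market* is a list of $p$ types. Let $\Omega$ be the positive definite factor covariance, and write $\langle u,v\rangle_\Omega=\langle u,\Omega v\rangle$. The variance of a portfolio is

$$R(x)=\langle x,\Sigma x\rangle=\Big|\sum_i x_i\beta_i\Big|_\Omega^2+\sum_i\delta_i^2x_i^2 .$$

**Assumptions.**

1. We observe $Y_i=F\beta_i+\delta_i\epsilon_i\in\mathbf R^n$, where the $\epsilon_i$ are independent standard normal vectors and $n\ge k+2$.
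2. The $n\times k$ matrix $F$ of factor returns is fixed and has rank $k$. Except in Section 4, $F$ and $\Omega$ are known.
3. All types lie in a compact box $\Theta\subset\mathbf R^k\times(0,\infty)$ with nonempty interior.
4. The empirical distribution $G_p$ of the types converges weakly to a law $G$ with $\mathrm E_G\beta\beta^\top$ nonsingular. We then say that the sequence of markets *has law $G$*.

A *rule* assigns to the data, possibly at random, a portfolio feasible for (1). On such portfolios $R$ is bounded by a constant.

Replacing $\beta$ by $(F^\top F)^{1/2}\beta$ and changing $F$ and $\Omega$ accordingly, we take $F^\top F=I$.

**Notations.**

1. Put $m=n-k$, $y_i=F^\top Y_i$ and $s_i=|Y_i-Fy_i|^2$. The statistic $Z_i=(y_i,s_i)$ is sufficient. Its density on $\mathcal Z=\mathbf R^k\times(0,\infty)$ is a constant times
$$\delta^{-n}s^{m/2-1}\exp\Big(-\frac{|y-\beta|^2+s}{2\delta^2}\Big).\tag{3}$$
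2. $\mathrm E_\xi$ is expectation for a fixed type. Under $\mathrm E_G$ the type is drawn from $G$, and $q$ is the resulting density of $Z$.
3. Put $\mu(z)=\mathrm E_G[\beta\mid Z=z]$, and let $K(G)$ be the closed convex hull of $\mu(\mathcal Z)$. We call $G$ *hedgeable* if $0$ is interior to $K(G)$.
4. $\mathcal W$ is the cone of nonnegative smooth functions with compact support in $\mathcal Z$.
5. $\mathcal S$ is the algebra of smooth functions on $\mathcal Z$ that vanish for large $|y|$ and for small $s$, and whose derivatives of every order grow at most polynomially.

For $f\in\mathcal S$ define

$$Af(y,s)=\tfrac12s^{1-m/2}\int_0^s t^{m/2-1}f(y,t)\,dt,\qquad Hf=yf-A\nabla_yf .$$

Both $A$ and the components $H_1,\dots,H_k$ of $H$ preserve $\mathcal S$. Fubini's theorem and Gaussian integration by parts give

$$\mathrm E_\xi Af=\delta^2\,\mathrm E_\xi f,\qquad \mathrm E_\xi Hf=\beta\,\mathrm E_\xi f .\tag{4}$$

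The two limits are

$$V_0(G)=\min_{b\in K(G)}|b|_\Omega^2,$$

$$V_1(G)=\inf\{J_G(w):w\in\mathcal W,\ \mathrm E_Gw=1,\ \mathrm E_G\beta w=0\},\tag{5}$$

where

$$J_G(w)=\mathrm E_G\big[\delta^2w^2+|\beta w-Hw|_\Omega^2\big].$$

Think of the portfolio $x_i=w(Z_i)/p$. The first term of $J_G$ measures its specific risk. The second measures the error in estimating its factor exposure.

**Theorem 2.1.** *Under Assumptions 1–4 there is a rule $\hat x$, depending on neither $G$ nor $\Theta$, with the following properties.*

*(a) Along every sequence of markets with law $G$, $\limsup\mathrm ER(\hat x)\le V_0(G)$. Every rule $x$ has $\liminf\mathrm ER(x)\ge V_0(G)$ along some such sequence.*

*(b) If $G$ is hedgeable, then $0<V_1(G)<\infty$, and along every sequence with law $G$,*
$$\limsup_{p\to\infty}\ p\,\mathrm ER(\hat x)\le V_1(G).$$
*Every rule $x$ has $\liminf p\,\mathrm ER(x)\ge V_1(G)$ along some such sequence.*

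*(c) If $G$ is not hedgeable, every rule $x$ has $p\,\mathrm ER(x)\to\infty$ along some sequence with law $G$.*

The lower bounds apply even to rules that know $G$.

## 3. Finding the portfolio

Fix a *dictionary* $\varphi_1,\varphi_2,\ldots$ of nonzero elements of $\mathcal W$. We require every $w\in\mathcal W$ to be a $C^1$ limit of dictionary elements supported in a common compact set, which is possible by separability. Along such a limit $H\varphi_j\to Hw$ uniformly, because $m\ge2$. Let $\mathcal W_M$ and $E_M$ be the convex cone and the linear space generated by $\varphi_1,\dots,\varphi_M$.

Write $\overline f=p^{-1}\sum_if(Z_i)$ and

$$Qw=A(w^2)+\sum_{j,l}\Omega_{jl}\big\{H_jH_l(w^2)-2H_j(wH_lw)+(H_jw)(H_lw)\big\}.$$

By (4), $\mathrm E\,\overline{Qw}=J_{G_p}(w)$. The rule is $\hat x_i=\hat w(Z_i)/p$, where $\hat w$ solves

$$\begin{aligned}&\min_{w\in\mathcal W_M}\ p\,|\overline{Hw}|_\Omega^2+\overline{Qw}\\ &\overline w=1 .\end{aligned}\tag{6}$$

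This is a long-only Markowitz problem on $M$ funds. If it is infeasible, or if $\overline{Qw}$ is not positive definite on $E_M$, use equal weights. The choice of $M=M_p$ is made below.

Put $\ell_G(w)=(\mathrm E_Gw,\mathrm E_G\beta w)\in\mathbf R^{1+k}$.

**Claim 1.** *The closure of $\{\mathrm E_G\beta w:w\in\mathcal W,\ \mathrm E_Gw=1\}$ is $K(G)$. The law $G$ is hedgeable if and only if there are dictionary elements $g_0,\dots,g_k$ such that the $\ell_G(g_j)$ form a basis in which $(1,0)$ has positive coordinates.*

*In that case, let $\ell$ be any linear map with each $\ell(g_j)$ sufficiently close to $\ell_G(g_j)$. If $|\ell(w)-(1,0)|\le\eta$, then $\ell(w')=(1,0)$ for some*

$$w'=\frac{w+\sum_jc_jg_j}{1+C\eta},\qquad 0\le c_j\le C'\eta .\tag{7}$$

*The constants $C,C'$ depend only on $G$ and the $g_j$.*

> A small violation of the constraints can be repaired without selling short.

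*Proof of claim 1.* We have $\mathrm E_G\beta w=\mathrm E_G\mu w$. Since $\mu$ is continuous and $q>0$, bump functions give the first statement.

A convex set and its closure have the same interior. So $G$ is hedgeable exactly when the set in the claim contains the vertices of a simplex with $0$ in its interior. This is the basis condition. It is an open condition, so the functions may be taken from the dictionary.

For $C$ large, $(1+C\eta)(1,0)-\ell(w)$ has nonnegative coordinates of order $\eta$ in the basis $\ell(g_j)$. Take these as the $c_j$. ∎

We call (7) the *repair* of $w$. Claim 1 gives $V_1(G)<\infty$ for hedgeable $G$. Jensen's inequality gives $V_1(G)\ge\min_\Theta\delta^2>0$.

Write $\|w\|^2=J_{G_p}(w)$, which defines a Hilbert norm on $E_M$. Put

$$N(w)=\frac1{\sqrt p}\sum_i\big(\beta_iw(Z_i)-Hw(Z_i)\big),\qquad D(w)=\frac1p\sum_i\delta_i^2w(Z_i)^2 .$$

The weights $x_i=w(Z_i)/p$ satisfy

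$$pR(x)=\big|\sqrt p\,\overline{Hw}+N(w)\big|_\Omega^2+D(w).\tag{8}$$

For nonrandom $w$, the summands of $N(w)$ are independent and centred by (4). Hence

$$\mathrm E\big[|N(w)|_\Omega^2+D(w)\big]=\|w\|^2 .\tag{9}$$

Let $\varepsilon=p^{-0.45}$. Let $\mathcal G$ be the event that, for all $w\in E_M$,

- $\overline w$, $\overline{Hw}$ and $p^{-1}\sum_i\beta_iw(Z_i)$ are within $\varepsilon\|w\|$ of their means;
- $\overline{Qw}$ and $D(w)$ are within $\varepsilon\|w\|^2$ of their means.

Consider all markets with $|\beta_i|\le M$ and $1/M\le\delta_i\le M$. On the supports of $\varphi_1,\dots,\varphi_M$, the densities (3) are uniformly bounded above and below. So the norms $\|w\|$ and $\mathrm E_{G_p}|w|$ are uniformly equivalent to a fixed norm on $E_M$. Expanding in a basis and applying Markov's inequality with moments of order $40$, we get a constant $C(M)$ such that

$$\mathrm P(\mathcal G^c)\le C(M)p^{-2},\qquad \|w\|\le C(M)\,\mathrm E_{G_p}w\quad(w\in\mathcal W_M).\tag{10}$$

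Choose $M=M_p\to\infty$ so slowly that $C(M_p)\le\log p$ for large $p$. This choice involves neither $G$ nor $\Theta$.

The event $\mathcal G^c$ contributes $o(1)$ to $p\,\mathrm ER(\hat x)$. On $\mathcal G$, for large $p$, the rule uses (6), and

$$|N(w)|_\Omega=O(p^{0.05})\|w\|\qquad(w\in E_M).\tag{11}$$

In the next two proofs, all error bounds on $\mathcal G$ are nonrandom.

**Claim 2.** $\limsup\mathrm ER(\hat x)\le V_0(G)$.

*Proof of claim 2.* On $\mathcal G$, the budget constraint and (10) give $\|\hat w\|\le2\log p$. By (8) and (11), $R(\hat x)=|\overline{H\hat w}|_\Omega^2+o(1)$. Comparing $\hat w$ with $\varphi_j/\overline{\varphi_j}$ in (6), for fixed $j$, gives

$$R(\hat x)\le\big|\mathrm E_G\beta\varphi_j/\mathrm E_G\varphi_j\big|_\Omega^2+o(1).$$

By Claim 1, the infimum of the first term over $j$ is $V_0(G)$. ∎

**Claim 3.** *If $G$ is hedgeable, then $\limsup p\,\mathrm ER(\hat x)\le V_1(G)$.*

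> Choosing $w$ from the same data costs nothing to first order.

*Proof of claim 3.* Let $w_p$ minimize $\|w\|$ over $w\in\mathcal W_M$ with $\ell_{G_p}(w)=(1,0)$. This function is nonrandom. Approximate a nearly optimal function in (5) by a dictionary element, and repair that element for $\ell_{G_p}$. This shows that $w_p$ exists for large $p$ and that

$$\limsup\|w_p\|^2\le V_1(G).$$

Work on $\mathcal G$. Repairing $w_p$ for the map $w\mapsto(\overline w,\overline{Hw})$ gives a competitor in (6) with value $\|w_p\|^2+O(\varepsilon)$. Therefore

$$p\,|\overline{H\hat w}|_\Omega^2+(1-\varepsilon)\|\hat w\|^2\le\|w_p\|^2+O(\varepsilon).\tag{12}$$

In particular $\|\hat w\|=O(1)$ and $\ell_{G_p}(\hat w)=(1,0)+O(\varepsilon)$.

Repair $\hat w$ for $\ell_{G_p}$ to obtain $w'$ with $\|w'-\hat w\|=O(\varepsilon)$. Since $w_p$ is the point of least norm in a convex set containing $w'$,

$$\|w'\|^2\ge\|w_p\|^2+\|w'-w_p\|^2 .$$

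Together with (12), this yields

$$p\,|\overline{H\hat w}|_\Omega^2+\|\hat w-w_p\|^2=O(\varepsilon).$$

By (11), $N(\hat w)-N(w_p)=O(p^{0.05}\sqrt\varepsilon)=o(1)$. Also $D(\hat w)-D(w_p)=o(1)$. Thus (8) gives

$$pR(\hat x)\le\big(|N(w_p)|_\Omega+o(1)\big)^2+D(w_p)+o(1)$$

on $\mathcal G$. Take expectations and use (9). ∎

## 4. Removing the factor returns

Suppose that only $k$ and the $Y_i$ are known. Let the columns of $\hat F$ be a uniformly random orthonormal basis of the leading $k$-dimensional eigenspace of $p^{-1}\sum_iY_iY_i^\top$. Let $\tilde x$ be the rule of Section 3, run with $\hat F$ for $F$ and $I/n$ for $\Omega$. In the original units, $I/n$ is the realized factor covariance $F^\top F/n$.

**Theorem 4.1.** *Let Assumptions 1–4 hold with $F$ and $\Omega$ unknown. If $\Omega$ is the realized factor covariance, then $\tilde x$ satisfies both upper bounds of Theorem 2.1. For arbitrary $\Omega$ and hedgeable $G$, it satisfies $\mathrm ER(\tilde x)=O(1/p)$.*

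*Proof.* The second statement follows from the first, because all norms on $\mathbf R^k$ are equivalent and hedgeability does not involve $\Omega$. So take $\Omega=I/n$.

The mean of $p^{-1}\sum_iY_iY_i^\top$ is

$$F(\mathrm E_{G_p}\beta\beta^\top)F^\top+(\mathrm E_{G_p}\delta^2)I .$$

By Assumption 4, its gap after the $k$th eigenvalue is bounded below. With probability $1-O(p^{-2})$, the projection $\hat F\hat F^\top$ is therefore within $O(\varepsilon)$ of $\Pi=FF^\top$.

Using the exponential map of the Grassmannian, write $\hat F=e^XFO$. Here $X$ is a skew matrix determined by the data, it anticommutes with the reflection $2\Pi-I$, and its norm is $O(\varepsilon)$ on the event above. The orthogonal $k\times k$ matrix $O$ is independent of the data.

Condition on $O$ and replace $(F,\beta)$ by $(FO,O^\top\beta)$. This preserves $R$, $V_0$, $V_1$ and hedgeability. Every sequence of orthogonal matrices has a convergent subsequence, and we are proving a bound for every sequence of markets. It therefore suffices to treat $O=I$.

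For $f\in\mathcal S$, regard $f(Z)$ as a function $g(Y)$. Using $\hat F$ replaces it by $g(e^{-X}Y)$, and

$$g(e^{-X}Y)-g(Y)=-\langle\nabla g(Y),XY\rangle+O\big(|X|^2(1+|Y|)^C\big).$$

The reflection $2\Pi-I$ preserves $g$ and the law of each $Y_i$. For each fixed $X$ of the above form, it reverses the sign of the linear term. That term therefore has mean zero, also after multiplication by $\beta_i$ or $\delta_i^2$.

Expand $X$ in a fixed basis of such matrices and apply the moment bound used for (10). Enlarge $C(M)$ to cover these finitely many additional averages. With probability $1-O(p^{-2}\log p)$, each average in the definition of $\mathcal G$ then changes by $O(\varepsilon^2\log p)$ times $\|w\|$ or $\|w\|^2$, respectively.

Since $\varepsilon^2\log p=o(p^{-1/2})$, the bounds defining $\mathcal G$ persist with $2\varepsilon$, and $N(w)$ changes by $o(1)\|w\|$. The proofs of Claims 2 and 3 now apply. ∎

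## 5. Proof of the lower bounds

In Claims 4–6, $G$ may be any law on $\Theta$. For a bounded measurable $a:\Theta\to\mathbf R^k$, define

$$\begin{aligned}d(z)&=\mathrm E_G\big[\delta^2+|\beta-\mu(z)|_\Omega^2\,\big|\,z\big],\\ a^*(z)&=\mathrm E_G[a\mid z],\\ c_a(z)&=\mathrm E_G\big[\langle\beta-\mu(z),a\rangle_\Omega\,\big|\,z\big].\end{aligned}$$

These functions are bounded, and $d$ is bounded away from zero. For $\gamma\in\mathbf R$ and $\lambda\in\mathbf R^k$, put

$$u=\frac{(\gamma-\langle\lambda,\mu\rangle_\Omega+c_a)_+}{d},\qquad \Phi_G(\gamma,\lambda,a)=2\gamma-\mathrm E_G[du^2]-\mathrm E_G|a^*|_\Omega^2 .\tag{13}$$

The function $u$ is formula (2) with posterior moments in place of the parameters. The extra term $c_a$ accounts for uncertainty about the distribution of types.

Fix a metric for weak convergence of laws on $\Theta$.

**Claim 4.** *Fix a rule, multipliers $(\gamma,\lambda,a)$ and $\eta>0$. For all large $p$ there is a market with $G_p$ within $\eta$ of $G$ and*
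$$p\,\mathrm ER(x)\ge\Phi_G(\gamma,\lambda,a)-\eta .$$
*There is also such a market with $\mathrm ER(x)\ge V_0(G)-\eta$.*

> Each choice of multipliers gives a lower bound for all rules.

*Proof of claim 4.* For $t\in\mathbf R^k$, let $G^t$ be the law proportional to $e^{\langle t,a\rangle}G$. A subscript $t$ indicates a quantity computed under $G^t$. Draw $t$ from a smooth density $\nu$ that has finite Fisher information and is supported near $0$. Then draw the types independently from $G^t$. By sufficiency, $x$ is independent of $t$ and the types given $Z_1,\dots,Z_p$.

Define

$$S=\nabla_t\log\Big(\nu(t)\prod_jq_t(Z_j)\Big),\qquad T=\lambda+S+\sum_ju_t(Z_j)\big(\beta_j-\mu_t(Z_j)\big).$$

Completing squares gives

$$pR(x)\ge2\sum_ix_i\big(\langle\beta_i,T\rangle_\Omega+\delta_i^2u_t(Z_i)\big)-\frac{|T|_\Omega^2}p-\frac1p\sum_i\delta_i^2u_t(Z_i)^2.\tag{14}$$

The derivative of $\mu_t(z)$ in $t$ is the conditional covariance matrix of $\beta$ and $a$. Integration by parts in $t$ therefore gives

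$$\mathrm E\big[x_i\langle\beta_i,S\rangle_\Omega\big]=\mathrm E\big[x_i\langle\mu_t(Z_i),S\rangle_\Omega\big]=-\mathrm E\big[x_i\,c_{a,t}(Z_i)\big].$$

Given $t$ and the data, the types are independent. So the first term on the right of (14) has expectation

$$2\,\mathrm E\sum_ix_i\big(\langle\lambda,\mu_t\rangle_\Omega-c_{a,t}+d_tu_t\big)(Z_i)\ \ge\ 2\gamma .$$

The inequality uses (13), $x\ge0$ and $\langle x,\mathrm e\rangle=1$.

The three terms of $T$ are orthogonal in mean square, and $\nabla_t\log q_t=a^*_t-\mathrm E_{G^t}a$. Hence

$$\mathrm E|T|_\Omega^2\le C+p\int\mathrm E_{G^t}\big[|a_t^*|_\Omega^2+u_t^2|\beta-\mu_t|_\Omega^2\big]\nu(t)\,dt,$$

with $C$ independent of $p$. Substitution in (14) gives

$$p\,\mathrm ER(x)\ge\int\Phi_{G^t}(\gamma,\lambda,a)\,\nu(t)\,dt-C/p .$$

As $t\to0$, the density of $G^t$ with respect to $G$ tends uniformly to $1$, so $\Phi_{G^t}\to\Phi_G$. Choose the support of $\nu$ so small that, on it, $G^t$ is within $\eta/2$ of $G$ and $\Phi_{G^t}\ge\Phi_G-\eta/2$.

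By compactness of $\Theta$ and Hoeffding's inequality for finitely many test functions, $G_p$ is within $\eta/2$ of $G^t$ except with exponentially small probability. Since $R$ is bounded, the exceptional markets contribute $o(1)$ to $p\,\mathrm ER(x)$. Some remaining market satisfies the first assertion.

For the second assertion, draw the types independently from $G$. Given the data and $x$, the mean of $\sum_ix_i\beta_i$ is $\sum_ix_i\mu(Z_i)\in K(G)$. Jensen's inequality gives $\mathrm ER(x)\ge V_0(G)$. Discard the exceptional markets as before. ∎

It remains to show that these bounds reach $V_1$. Let $G^\circ$ be the uniform law on $\Theta$. Call $G$ *full* if it dominates a positive multiple of $G^\circ$.

**Claim 5.** *Let $G$ be full. Suppose that $w\ge0$ and the vector function $h$ belong to $L^2(q)$, and that $\mathrm E_\xi h=\beta\,\mathrm E_\xi w$ for $G$-almost every $\xi$. Then there are $w_j\in\mathcal W$ with $(w_j,Hw_j)\to(w,h)$ in $L^2(q)$.*

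> Up to limits, $H$ supplies every unbiased estimate of factor exposure.

*Proof of claim 5.* Use the coordinates $(y,r)$ with $r=|y|^2+s$. In this proof $\nabla_y$ is taken at fixed $r$. Put $W=s^{m/2-1}w$ and $U=s^{m/2-1}h$, extended by zero outside $\{r>|y|^2\}$.

By (3), $q=s^{m/2-1}L$, where $L$ is a positive mixture of the exponentials

$$\exp\big(\langle\beta,y\rangle/\delta^2-r/(2\delta^2)\big).$$

The norm of $w$ in $L^2(q)$ is the norm of $W$ in $L^2(\omega)$, where $\omega=s^{1-m/2}L$. The function $\log L$ is Lipschitz. Since $m\ge2$, there is $\kappa>0$ with

$$\omega(y,r+t)\le e^{-\kappa t}\omega(y,r)\qquad(t\ge0,\ r>|y|^2).$$

So the shifts $W\mapsto W(y,r-t)$ have norm at most $e^{-\kappa t/2}$ on $L^2(\omega)$. They are strongly continuous, by density of compactly supported continuous functions. It follows that

$$\mathcal IW(y,r)=\tfrac12\int_0^\infty W(y,r-t)\,dt$$

defines a bounded operator on $L^2(\omega)$.

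Take Laplace transforms with kernel $e^{\langle b,y\rangle-\zeta r}$, where $b=\beta/\delta^2$ and $\zeta=1/(2\delta^2)$. Fullness implies that the transforms $\widehat W,\widehat U$ converge absolutely at almost every point of an open set. By Hölder's inequality they converge throughout that set.

The hypothesis reads $b\widehat W=2\zeta\widehat U$. By uniqueness of Laplace transforms, $\nabla_yW+2\partial_rU=0$ as distributions on $\mathbf R^{k+1}$. Both functions vanish for $r<0$, so

$$U=-\nabla_y\mathcal IW .$$

By (4), this identity also holds for the pair $(w',Hw')$ whenever $w'\in\mathcal W$. We must therefore approximate $(W,\nabla_y\mathcal IW)$ in $L^2(\omega)$. We do so in four steps, each preserving $W\ge0$. Below, $\chi$ is a smooth compactly supported cutoff with values in $[0,1]$, equal to $1$ near the origin.

1. Multiply $W$ by $\chi(y/j)$ and let $j\to\infty$. The additional term in $\nabla_y\mathcal IW$ is $j^{-1}(\nabla\chi)(y/j)\,\mathcal IW$, which tends to zero.
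2. Shift $W$ by a small $t>0$. Shifts commute with $\nabla_y\mathcal I$. Both functions are now supported where $y$ is bounded and $s\ge t$.
3. Mollify with a nonnegative kernel. On a uniform neighbourhood of that region, $\log\omega$ is Lipschitz. So mollification converges in $L^2(\omega)$ and makes $\nabla_yW\in L^2(\omega)$. It also commutes with $\nabla_y\mathcal I$.
4. Multiply by $\chi(r/j)$ and let $j\to\infty$. Then $\nabla_y\mathcal I(\chi W)=\mathcal I(\chi\nabla_yW)$ converges to $\nabla_y\mathcal IW$, because $\mathcal I$ is bounded.

The resulting functions are smooth and compactly supported in $\{r>|y|^2\}$. ∎

**Claim 6.** *If $G$ is full and hedgeable, then $\sup_{\gamma,\lambda,a}\Phi_G(\gamma,\lambda,a)\ge V_1(G)$.*

*Proof of claim 6.* For $w\ge0$ in $L^2(q)$, consider the Lagrangian

$$\mathscr L=\mathrm E_G\big[dw^2-2wc_a-|a^*|_\Omega^2\big]+2\gamma(1-\mathrm E_Gw)+2\langle\lambda,\mathrm E_G\mu w\rangle_\Omega .$$

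Pointwise minimization gives $w=u$ and $\inf_w\mathscr L=\Phi_G(\gamma,\lambda,a)$.

We use the lopsided minimax theorem (Aubin and Ekeland, 1984, Chapter 6). It allows the infimum and supremum over two convex sets to be exchanged under three conditions:

- the function is convex and lower semicontinuous in the minimizing variable;
- it is concave in the maximizing variable;
- for one value of the maximizing variable, its sublevel sets are compact.

These hold for the weak topology of $L^2(q)$, the last with all multipliers zero. Thus

$$\sup\Phi_G=\inf\big\{\mathrm E_G[dw^2]+\Gamma(w):w\ge0,\ \ell_G(w)=(1,0)\big\},$$

where $\Gamma(w)=\sup_a\mathrm E_G[-2wc_a-|a^*|_\Omega^2]$.

Take a feasible $w$ with $\Gamma(w)<\infty$. Scaling $a$ shows that

$$(\mathrm E_Gwc_a)^2\le\Gamma(w)\,\mathrm E_G|a^*|_\Omega^2 .$$

The Riesz theorem provides a vector function $g(Z)$ with $\mathrm E_G|g|_\Omega^2\le\Gamma(w)$ and $\mathrm E_Gwc_a=\mathrm E_G\langle g,a^*\rangle_\Omega$ for all $a$.

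Set $h=\mu w+g$. Then $\mathrm E_G\langle\beta w-h,a(\xi)\rangle_\Omega=0$ for every bounded $a$, so $(w,h)$ satisfies the hypothesis of Claim 5. Moreover,

$$\mathrm E_G\big[\delta^2w^2+|\beta w-h|_\Omega^2\big]=\mathrm E_G[dw^2]+\mathrm E_G|g|_\Omega^2\le\mathrm E_G[dw^2]+\Gamma(w).$$

Approximate $(w,h)$ by Claim 5 and repair the approximations. This shows that the left side is at least $V_1(G)$. ∎

Now we finish the proof of **Theorem 2.1**. Claims 2 and 3 give the upper bounds. For the lower bounds we apply Claim 4 and let $\eta$ tend to zero slowly with $p$.

*Part (a).* This follows directly from the second assertion of Claim 4.

*Part (b).* For small $\alpha>0$, the law $G'=(1-\alpha)G+\alpha G^\circ$ is full, and it is hedgeable by Claim 1. Let $w$ be feasible in (5) for $G'$, with $J_{G'}(w)\le V_1(G)$. Then

$$J_G(w)\le\frac{J_{G'}(w)}{1-\alpha},\qquad \alpha\,\mathrm E_{G^\circ}w\le\alpha(\mathrm E_{G^\circ}w^2)^{1/2}=O(\sqrt\alpha).$$

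Hence $\ell_G(w)=(1,0)+O(\sqrt\alpha)$, and repair gives $V_1(G)\le J_{G'}(w)+O(\sqrt\alpha)$. Whether or not such a $w$ exists, it follows that

$$V_1(G')\ge V_1(G)-O(\sqrt\alpha).$$

Apply Claims 4 and 6 to $G'$, and let $\alpha$ also tend slowly to zero.

*Part (c).* If $G$ is not hedgeable, there is $\lambda\ne0$ with $\langle\lambda,\mu\rangle_\Omega\ge0$ everywhere. In the coordinates of Claim 5, $L\langle\lambda,\mu\rangle_\Omega$ is the Laplace transform of a compactly supported signed measure. That measure is nonzero by Assumption 4. By analyticity, $\langle\lambda,\mu\rangle_\Omega>0$ almost everywhere.

Dominated convergence now gives $\Phi_G(\gamma,j\lambda,0)\to2\gamma$ as $j\to\infty$. Since $\gamma$ is arbitrary, Claim 4 gives (c). ∎

## 6. Bad markets and bad estimates

**Claim 7.** *If $\beta$ and $\delta$ are independent under $G$, then $K(G)$ is the convex hull of the support of $\beta$, for every $n\ge k+2$.*

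*Proof of claim 7.* Clearly $K(G)$ lies in this hull. Given $Z$ and $\delta$, the posterior of $\beta$ is its marginal law reweighted by $\exp((\langle y,\beta\rangle-|\beta|^2/2)/\delta^2)$. Take $y=tv$ and let $t\to\infty$. The posterior mean of $\langle v,\beta\rangle$ tends to its maximum on the support, uniformly in $\delta$. So the two convex sets have the same support function. ∎

Without independence there can be a critical sample size. In the original units, take $k=1$, $\Omega=\sigma^2$ and $|F|^2=n\sigma^2$. Let $G$ give mass $\pi\in(0,1/2)$ to the type $(-1,\delta_-)$ and the remaining mass to $(1,\delta_+)$, where $\delta_-<\delta_+$. In a market made of these two types, an investor who knows the types attains variance $O(1/p)$ by spreading half the capital over each group. Define

$$\rho=\log\frac{\delta_+}{\delta_-}+\frac{2\sigma^2}{\delta_+^2-\delta_-^2},\qquad n^*=\frac1\rho\log\frac{1-\pi}\pi .$$

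**Claim 8.** *For $n\ge3$, this law is hedgeable if and only if $n>n^*$. For $3\le n\le n^*$,*
$$V_0(G)=\sigma^2\tanh^2\frac{\rho(n^*-n)}2 .$$

> A short sample cannot distinguish rare, quiet hedges from noisy ordinary assets.

*Proof of claim 8.* By (3), the likelihood ratio of the negative type to the positive type has infimum $0$. Letting $s\downarrow0$ and maximizing a quadratic in $y$ shows that its supremum is $e^{n\rho}$. So the posterior odds of the negative type have supremum $e^{\rho(n-n^*)}$. In the original units, $K(G)=[\tanh(\rho(n^*-n)/2),\,1]$. ∎

Finally, return to formula (2) in normalized units. Let $k=1$, let all $\delta_i$ equal a known $\delta$, and suppose that $\mathrm E_G\beta>0$. Insert the estimates

$$\hat\beta_i=\overline y+c_p(y_i-\overline y),$$

where $c_p\to c\in(0,1]$ in probability. Least squares has $c=1$. The James–Stein value is $c=\operatorname{Var}_G\beta/(\operatorname{Var}_G\beta+\delta^2)$.

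**Claim 9.** *With least squares, the variance of the resulting portfolio converges in probability to a positive limit for every such $G$. With the James–Stein value, it does so for some hedgeable $G$.*

*Proof of claim 9.* Writing $\Omega=\sigma^2$, the fixed point equation for $\theta$ is

$$\frac{\theta\delta^2}{p\sigma^2}=\frac1p\sum_i\hat\beta_i(1-\theta\hat\beta_i)_+ .$$

Put $b=\mathrm E_G\beta+c(y-\mathrm E_G\beta)$. The right side is nonincreasing in $\theta$ and converges in probability to $\mathrm E_G[b(1-\theta b)_+]$. This limit is continuous and strictly decreasing. It is positive at $0$ and tends to $-\infty$. So $\theta$ converges to its unique root $\theta^*>0$, and the true factor exposure converges to

$$\frac{\mathrm E_G[\beta(1-\theta^*b)_+]}{\mathrm E_G(1-\theta^*b)_+}.\tag{15}$$

If $c=1$, Gaussian integration by parts shows that the numerator equals $\delta^2\theta^*\,\mathrm P(\theta^*y<1)>0$.

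For the James–Stein value, let $\beta=-1$ with probability $\pi$, and let $\beta$ be uniform on $\{1,2\}$ otherwise. Expression (15) is continuous in $\pi$ near $0$ and is at least $1$ at $\pi=0$. It is therefore positive for small $\pi>0$, and such a law is hedgeable by Claim 7. ∎

In these last markets, both rules $\hat x$ and $\tilde x$ have expected variance of order $1/p$.
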